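# Limits of products of resolvents with common zeros in uniformly convex and uniformly smooth Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $E$ be an infinite-dimensional, uniformly convex and uniformly smooth real Banach space with Lyapunov functional $\phi$, and let $p\in E$. We determine all limits, uniform on compact sets, of finite products of resolvents of maximal monotone operators with the common zero $p$. They are exactly the continuous mappings $T$ such that $\phi(p,Tx)\le\phi(p,x)$ on $E$, and $\phi(Tx,Ty)\le\phi(x,y)$ on the largest open $\phi$-ball about $p$ on which the duality mapping is linear. For $p=0$ this ball is empty unless the norm comes from an inner product. We also treat a bounded closed convex set $F$ of common zeros whose closed affine hull has infinite codimension. If certain sections of the dual $\phi$-balls are never ellipsoids, then every continuous mapping that is quasi-$\phi$-nonexpansive with respect to $F$ is such a limit. We give applications to equilibrium problems, variational inequalities and stability.

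**MSC:** 47H05; 47H09; 46B20; 46C15

**Keywords:** maximal monotone operators; products of resolvents; quasi-$\phi$-nonexpansive mappings; characterizations of ellipsoids

## 1 Introduction

Throughout this paper, $E$ is an infinite-dimensional, uniformly convex and uniformly smooth real Banach space. Let $J:E\to E^*$ be its normalized duality mapping, and put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
A maximal monotone operator $B\subset E\times E^*$ has the *resolvents* $J^B_\lambda=(J+\lambda B)^{-1}J$, $\lambda>0$. They are continuous, and by [1] they satisfy
$$\phi(p,J^B_\lambda x)+\phi(J^B_\lambda x,x)\le\phi(p,x),\qquad x\in E,\ p\in B^{-1}0. \tag{1.1}$$

Many methods for finding a common zero of $B_1,\dots,B_l$ use the product
$$S=J^{B_l}_{\lambda_l}\circ\cdots\circ J^{B_1}_{\lambda_1}. \tag{1.2}$$
In a Hilbert space, $S$ is nonexpansive. In a Banach space, one works instead with the inequality $\phi(p,Sx)\le\phi(p,x)$ for common zeros $p$. Inequalities of this kind underlie the work of Alber [2], Reich [3], Kamimura and Takahashi [4], and Matsushita and Takahashi [5]. In 2013, Saewan, Kumam and Cho [6] combined (1.2) with resolvents of generalized equilibrium problems and proved strong convergence of a hybrid projection method.

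This raises the following problem.

*Which mappings can be built from resolvents with prescribed common zeros? In particular, what remains of nonexpansiveness outside Hilbert space?*

For a nonempty closed convex set $F\subset E$, let $\mathcal R(F)$ be the closure, for uniform convergence on compact sets, of the set of all products (1.2) with $F\subset\bigcap_jB_j^{-1}0$. The number of factors is arbitrary. Let
$$\mathcal Q(F)=\{T:E\to E\ \text{continuous}:\ \phi(p,Tx)\le\phi(p,x)\ \text{for all }p\in F,\ x\in E\}.$$
By (1.1), $\mathcal R(F)\subset\mathcal Q(F)$.

For $p\in E$, let $r_p\in[0,\infty]$ be the supremum of the numbers $r\ge0$ such that $J$ agrees on $\{x:\phi(p,x)<r\}$ with a bounded linear operator. We call
$$\Omega_p=\{x\in E:\phi(p,x)<r_p\}$$
the *Hilbert core* at $p$. Our main result, Theorem 3.3, solves the problem for one prescribed zero:
$$\mathcal R(\{p\})=\{T\in\mathcal Q(\{p\}):\ \phi(Tx,Ty)\le\phi(x,y)\ \text{for all }x,y\in\Omega_p\}. \tag{1.3}$$
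Thus nonexpansiveness survives on the core, and the behavior outside it is restricted only by continuity and the Lyapunov inequality. The core may be empty, a bounded ball or the whole space. It is empty at $p=0$ for every norm that does not come from an inner product, however close to such a norm it may be.

Theorem 3.2 gives a geometric sufficient condition for $\mathcal R(F)=\mathcal Q(F)$ when $F$ is bounded and its closed affine hull has infinite codimension. The set $F$ need not be compact.

Ohta and Sturm [7] showed that the heat flow on a Minkowski space fails to be a Wasserstein contraction unless the norm is Euclidean. Agrachev and Caponigro [8], and recently Abdelgalil and Georgiou [9], generated diffeomorphisms by flows and by optimal transport maps, respectively. These results involve no common Lyapunov functional. In our problem the functional can never increase, so a mapping that preserves it must be approximated with arbitrarily small total loss.

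The proof uses several known ideas. Slowly rotating projections were used by Hundal [10] and by Kopecká and Müller [11]. Products of chord involutions of a convex curve were studied by John [12]. Our test for ellipsoids is related to the characterization of conics by Arnold and Tabachnikov [13]. The path (3.6) is a damped form of Alexander's continuous contraction [14]. The main new step is Proposition 3.1. There, four chord involutions of a level curve that is not an ellipse amplify an arbitrarily small coordinate without loss, and this coordinate is then used to move different points independently.

## 2 Preliminaries

Put $X=E^*$. Let $F\subset E$ be nonempty, bounded, closed and convex, and let $M$ be the closed linear span of $F-F$. **We assume that $E/M$ is infinite-dimensional.** Put $N=M^\perp\subset X$, fix $p\in F$, and define
$$H(u)=\tfrac12\|u\|^2-\langle p,u\rangle+\tfrac12\|p\|^2,\qquad u\in X.$$
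Then $2H(Jx)=\phi(p,x)$ and $\nabla H(Jx)=x-p$. The *sections* associated with $F$ are the sets
$$D(u,c)=\{u'\in u+N:H(u')<c\}.$$
This family does not depend on the choice of $p\in F$. A section is an *ellipsoid* if it is nonempty and equals $\{P>0\}$ for a continuous polynomial $P$ of degree two on $u+N$.

We use two standard properties of $H$ (see [4, 15]). They hold for $\frac12\|\cdot\|^2$ plus a continuous affine function on any uniformly convex and uniformly smooth space.

(P1) $H$ is strictly convex, and $\nabla H$ is bounded and uniformly continuous on bounded sets.

(P2) For bounded sequences, $H(w_n')-H(w_n)-\langle\nabla H(w_n),w_n'-w_n\rangle\to0$ implies $\|w_n'-w_n\|\to0$.

**Lemma 2.1** (Dvoretzky and Milman; see [16]) *Let finitely many Lipschitz functions on an infinite-dimensional Banach space $Y$ be given, and let $k\ge1$. There is a linear mapping $\iota:\mathbb R^k\to Y$ such that, on the Euclidean unit sphere, $|\,\|\iota\zeta\|-1|\le1/k$ and each of the functions, composed with $\iota$, oscillates by at most $1/k$.*

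**Lemma 2.2** (Debrunner and Flor [17], with Minty's criterion) *If $C\subset\mathbb R^n$ is compact and convex, then every nonempty monotone subset of $\mathbb R^n\times C$ extends to a maximal monotone operator with range in $C$.*

**Lemma 2.3** *Let $R$ be a $C^1$ function on a nonempty section $D$, and suppose that $R$ is not a polynomial of degree at most two. Then $D$ contains a compact segment with arbitrarily short subsegments $[u_1,u_2]$ such that*
$$2\big(R(u_1)-R(u_2)\big)\ne\big(R'(u_1)+R'(u_2)\big)(u_1-u_2). \tag{2.1}$$

*Proof* Suppose that equality holds for all pairs. After a translation and subtraction of an affine function, we have $0\in D$, $R(0)=0$ and $R'(0)=0$. Taking $u_2=0$ gives $2R(u)=R'(u)u$. The general equality then becomes $R'(u_1)u_2=R'(u_2)u_1$. Hence $R'$ is linear and $R$ is quadratic, a contradiction.

Thus (2.1) holds for some segment. If equality held for all its sufficiently short subsegments, the same argument would make $R$ locally quadratic, and hence quadratic, on that segment. This is impossible. $\square$

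**Lemma 2.4** *The following hold.*

(1) *If $r_p>0$, then $X$ has an equivalent Hilbert norm $|\cdot|_p$, with inner product $(\cdot|\cdot)$, such that*
$$\langle x,a\rangle=(Jx|a),\qquad \phi(x,y)=|Jx-Jy|_p^2\qquad(x,y\in\Omega_p,\ a\in X).$$

(2) *If $D=\{u\in X:H(u)<c\}$ is an ellipsoid, then $2c\le r_p$.*

*Proof* (1) On $\Omega_p$, $J$ agrees with a single bounded operator $A$. It is symmetric, since it is a Hessian. Property (P2) in $E$, applied to increments of a fixed small length, gives $\inf_{\|y\|=1}\langle y,Ay\rangle>0$. Thus $A$ is invertible, and we take $(a|b)=\langle A^{-1}a,b\rangle$.

(2) Write $D=\{P>0\}$. For $u\in D\setminus\{0\}$, both $c-H(tu)$ and $P(tu)$ are polynomials of degree at most two in $t\in\mathbb R$. They are positive on the same bounded nonempty interval. Hence
$$c-H(tu)=\mu(u)P(tu)\quad\text{for all }t,\qquad\text{with }\mu(u)>0.$$
If $P(0)\ne0$, then taking $t=0$ shows that $\mu$ is constant. If $P(0)=0$, then $0\in\partial D$ and $0<\langle p,u\rangle=\mu(u)P'(0)u$. In this case $p$ and $P'(0)$ both support $D$ at the smooth boundary point $0$. They are therefore proportional, and $\mu$ is again constant.

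Comparing the coefficients of $t^2$ shows that $\|u\|^2$ agrees on $D$ with a continuous quadratic form. So $J^{-1}$ agrees on $D$ with a bounded operator, which is invertible as in (1). $\square$

We next add symmetric auxiliary coordinates to $X$. The construction follows that of the spreading models in [16]. Write $|\cdot|$ for the norm of $\ell_2$, and $c_{00}$ for its finitely supported vectors.

**Lemma 2.5** *There is a uniformly convex and uniformly smooth norm on $Z=X\oplus\ell_2$, extending the norms of both summands, such that $\|(u,\zeta)\|$ depends only on $u$ and $|\zeta|$. Moreover,*
$$\|(u,\zeta)\|=\lim_\alpha\|u+\iota_\alpha\zeta\|,\qquad u\in X,\ \zeta\in c_{00},$$
*for a net of linear mappings $\iota_\alpha:\mathbb R^{k_\alpha}\to F^\perp$ of norm at most $2$, with $k_\alpha\to\infty$.*

*Proof* The annihilator $F^\perp$ is infinite-dimensional. For each finite set $A\subset X$ and each $k$, apply Lemma 2.1 to the functions $\|u+\cdot\|$, $u\in A$, on $F^\perp$. Pass to a universal subnet of the resulting net. The limit is a seminorm which, by homogeneity, depends only on $u$ and $|\zeta|$. It is even in each variable, so it dominates $\max(\|u\|,|\zeta|)$. The inequalities defining uniform convexity and uniform smoothness pass to the limit and to the completion. $\square$

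We let $E$ act on $Z$ through the first component and extend $H$ to $Z$ by the same formula. For a basis vector $e$ of $\ell_2$, let $\zeta_e(w)$ be the corresponding coordinate of $w\in Z$. Write $\partial_dH=\langle\nabla H,d\rangle$.

We have $H(u,\zeta)=\Theta(u,|\zeta|)$, where $\Theta$ is $C^1$ and $\Theta_r(u,r)>0$ for $r>0$. Hence
$$\partial_eH(u,\zeta)=\frac{\Theta_r(u,|\zeta|)}{|\zeta|}\,\zeta_e\qquad(\zeta\ne0). \tag{2.2}$$
The derivative $\partial_eH$ always has the sign of $\zeta_e$. By (P2), it is bounded away from zero on bounded sets on which $\zeta_e$ is bounded away from zero.

For $H(u)\le c$, define $R(u,c)\ge0$ by
$$\Theta\big(u,\sqrt{R(u,c)}\big)=c.$$
The function $R$ is continuous, and it is $C^1$ where $H(u)<c$. It is positive on $D(u,c)$ and vanishes on the relative boundary. Consequently, if $R(\cdot,c)$ is a polynomial of degree at most two on a nonempty section, then that section is an ellipsoid.

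Write $w'\preceq w$ if
$$H(w)-H(w')\ge\langle q,w-w'\rangle\qquad\text{for all }q\in F-p.$$
A continuous mapping $T$ belongs to $\mathcal Q(F)$ exactly when $JTx\preceq Jx$ for all $x$.

Let $L:\mathbb R^n\to X\oplus c_{00}$ be linear and injective. Let $B$ be maximal monotone on $\mathbb R^n$, with $0\in B(L^*q)$ for all $q\in F-p$. The associated *move* is the mapping
$$w\mapsto w'=w-L\xi,\qquad\text{where }\ \xi\in B\big(L^*\nabla H(w')\big). \tag{2.3}$$
There is exactly one solution $\xi$, because the gradient of $\xi\mapsto H(w-L\xi)$ is continuous, strictly monotone and coercive. Convexity and monotonicity give $w'\preceq w$ and
$$\langle\nabla H(w_1')-\nabla H(w_2'),w_1'-w_2'\rangle\le\langle\nabla H(w_1')-\nabla H(w_2'),w_1-w_2\rangle. \tag{2.4}$$
So moves are uniformly continuous on bounded sets.

For nonzero $d\in N\oplus c_{00}$, minimizing $H$ on $w+\mathbb Rd$ or on $w-\mathbb R_+d$ is a move: take for $B$ the normal cone of $\{0\}$ or of $(-\infty,0]$. In particular, deleting one coordinate is a move.

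Let $K$ be a compact metric space. A *configuration* is a continuous mapping $\gamma:K\to Z$. It is *finite* if only finitely many coordinates $\zeta_e\circ\gamma$ are not identically zero. We write $\gamma\Rightarrow\gamma'$ if $\gamma'$ is a uniform limit of configurations $S\circ\gamma$, with $S$ a finite product of moves. This relation is transitive and is closed under uniform limits in $\gamma'$.

**Lemma 2.6** *Let $K\subset E$ be compact and let $T:K\to E$ be continuous. If $J|_K\Rightarrow JT$, then $T$ is a uniform limit on $K$ of products of resolvents of Lipschitz monotone mappings $E\to E^*$ that vanish on $F$ and have finite-dimensional range.*

*Proof* Fix a product $S$ of moves with $SJ$ close to $JT$. Let $Y$ be the linear span of $JK$, $JT(K)$ and the ranges of the mappings $L$ occurring in $S$. Since $Y$ is separable, Lemma 2.5 gives uniformly bounded linear mappings $\iota_k:Y\to X$ such that $\|\iota_kw\|\to\|w\|$. They fix $Y\cap X$ and preserve the pairing with $F$.

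In (2.3), replace $H$ by $H_k=H\circ\iota_k$, and replace $B$ by its Yosida approximation $B_k=(B^{-1}+I/k)^{-1}$. For large $k$, the resulting mapping corresponds, under $J^{-1}\iota_k$, to the resolvent of
$$x\mapsto\iota_kL\,B_k\big((\iota_kL)^*(x-p)\big).$$
This operator has the required properties.

Let $w_k\to w$ in $Y$. The solutions $\xi_k$ of the modified equations are bounded, since $H_k(w_k-L\xi_k)\le H_k(w_k)$. The convex functions $\xi\mapsto H_k(w_k-L\xi)$ converge to a differentiable function, so their gradients converge locally uniformly. Since $B$ has closed graph, every cluster point of $(\xi_k)$ is the solution of (2.3). By induction on the factors and compactness of $K$, the modified products converge to $S$ uniformly on $JK$. Uniform continuity of $J^{-1}$ on bounded sets finishes the proof. $\square$

We now describe two operations that preserve $H$. For nonzero $d\in N\oplus c_{00}$, the *flip* $\sigma_d$ sends $w$ to the other point of $w+\mathbb Rd$ with the same value of $H$. If $\partial_dH(w)=0$, it fixes $w$. By strict convexity, $\sigma_d$ is a continuous involution. It preserves the relation $\preceq$.

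Let $e$ be a basis vector with $\zeta_e(d)=0$. The *level curve* of $w$ is the set
$$\{w'\in w+\operatorname{span}(d,e):H(w')=H(w)\}.$$
It is a point or a strictly convex closed $C^1$ curve. In the latter case, its points are parametrized by the polar *angle* $\varphi$ of the vector $(\partial_dH,\partial_eH)$. For $0\le\vartheta<\pi/2$, the *clip* $C_\vartheta$ is defined on $\{\partial_dH>0\}$. It moves a point with angle $\varphi\in(-\pi/2,\pi/2)$ to the point of the same level curve with angle $\min(\varphi,\vartheta)$.

**Lemma 2.7** *If infinitely many coordinates of $\gamma$ vanish identically, then $\gamma\Rightarrow\sigma_d\gamma$. If $\partial_dH>0$ on $\gamma(K)$, then $\gamma\Rightarrow C_\vartheta\gamma$.*

*Proof* Put $d_\theta=-\sin\theta\,d+\cos\theta\,e$.

For the flip, choose $e$ to be a basis vector used by neither $\gamma$ nor $d$. Then $\partial_eH=0$ initially. Minimize $H$ successively along the lines with directions $d_{j\pi/n}$, $j=1,\dots,n$.

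For the clip, minimize successively along the half-lines with directions $-d_\theta$, where $\theta$ decreases from $\pi/2$ to $\vartheta$ in $n$ equal steps. Such a step fixes the points with $-\pi/2<\varphi\le\theta$.

Consider a step that moves a point and starts with a directional derivative $O(1/n)$. By (P2), its length is $o(1)$. It therefore lowers $H$ by $o(1/n)$ and changes $\nabla H$ by $o(1)$.

Fix $\delta>0$, and consider starting points at which $H$ exceeds its minimum on the plane by at least $\delta$. As long as the total loss is below $\delta/2$, convexity bounds the length of $(\partial_dH,\partial_eH)$ away from zero. By induction, for large $n$, every nontrivial step is of the kind just considered, and the angle follows $\theta$ without jumping by $\pi$. The total loss is $o(1)$, and the final angle is the required one. By compactness, the final points converge uniformly to the required points.

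For the remaining starting points, the whole sublevel set in the plane has small diameter when $\delta$ is small, by (P2). It contains both the trajectory and the required point. $\square$

A configuration is *labelled* if it has the following two properties:

- infinitely many of its coordinates vanish identically;
- for any disjoint closed sets $K_0,K_1\subset K$, infinitely many of its coordinates are nonnegative on $K$, zero on $K_0$ and positive on $K_1$.

We call the latter coordinates *labels* for $(K_0,K_1)$. Changing the $X$-component and finitely many coordinates leaves a configuration labelled. By compactness, the coordinates of any configuration tend to zero uniformly on $K$.

**Lemma 2.8** *Let $K\subset E\setminus F$ be compact. There are labelled configurations $g$ arbitrarily close to $J|_K$ such that $J|_K\Rightarrow g$.*

*Proof* Choose countably many pairs of disjoint closed subsets of $K$ such that every pair of disjoint closed subsets is contained in one of them. List each pair infinitely often. We write one label for each entry, using only every second basis vector.

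Suppose that the current configuration $\gamma$ is finite and injective. Write $\nabla H(\gamma(x))=(v(x),y(x))\in E\times\mathbb R^m$, where $\mathbb R^m$ represents the coordinates already used, and suppose that $v(x)\notin F-p$ for all $x$. These conditions hold initially. Let $(K_0,K_1)$ be the next pair.

By the Hahn-Banach theorem and compactness, there is a continuous linear surjection $\pi:E\to\mathbb R^n$ such that $\pi v(K)$ misses the compact convex set $F_1=\overline{\pi(F-p)}$, and $z=(\pi v,y)$ satisfies $z(K_0)\cap z(K_1)=\emptyset$. Choose a smooth function $\lambda\ge0$ that is positive on $z(K_1)$ and has compact support disjoint from $z(K_0)$ and $F_1\times\mathbb R^m$.

Choose finitely many closed Euclidean balls containing $F_1$, with centers $s_j$ and radii $\rho_j$, whose intersection misses the projection of $\operatorname{supp}\lambda$. Put
$$\psi(s,y)=C\Big(\sum_j\big(|s-s_j|^2-\rho_j^2\big)_+^3+|y|^2\Big).$$
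This is a convex $C^2$ function with positive definite Hessian on $\operatorname{supp}\lambda$. For large $C$, we have $D^2\psi\ge D\lambda\otimes D\lambda$. Hence
$$B(z,t)=\big(\varepsilon^2\nabla\psi(z),\ t-\varepsilon\lambda(z)\big)$$
has a monotone derivative everywhere. It vanishes on $F_1\times\{0\}\times\{0\}$.

Apply the corresponding move, with $L$ given by $\pi^*$, the old basis vectors and a new basis vector $e$. The move is injective because $B$ is single-valued. The new coordinate satisfies
$$\zeta_e(w')+\partial_eH(w')=\varepsilon\lambda(z'),$$
where $z'$ is the new value of $z$. Thus the configuration changes by $O(\varepsilon)$, and for small $\varepsilon$ the new coordinate is a label for $(K_0,K_1)$. Each old coordinate satisfies $\zeta_f(w)=\zeta_f(w')+2C\varepsilon^2\partial_fH(w')$, so it keeps its sign.

Let the successive values of $\varepsilon$ decrease sufficiently fast. Then the configurations converge uniformly and stay close to $J|_K$, and every label keeps a positive lower bound on its set $K_1$. The limit is the required $g$. $\square$

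We write $\gamma\rightsquigarrow\gamma'$ if, for every $\varepsilon>0$, each labelled $g$ sufficiently close to $\gamma$ satisfies $g\Rightarrow g'$ for some labelled $g'$ within $\varepsilon$ of $\gamma'$. This relation is transitive and is closed under uniform limits in $\gamma'$. Also, $\gamma\rightsquigarrow S\gamma$ for every move $S$.

**Lemma 2.9** *Let $T\in\mathcal Q(F)$. If $J|_K\rightsquigarrow JT|_K$ for every compact $K\subset E\setminus F$, then $T\in\mathcal R(F)$.*

*Proof* Lemmas 2.8 and 2.6 give approximation on the part of any compact set where $\operatorname{dist}(x,F)\ge\delta$. On the remaining part, $\phi(q,x)$ is small for some $q\in F$. By (P2), every mapping in $\mathcal Q(F)$ moves such points by an amount that tends to zero uniformly as $\delta\to0$. $\square$

## 3 Main results

**Proposition 3.1** *Let $c_*\in\mathbb R$, and suppose that no section $D(u,c)$ with $c>c_*$ is an ellipsoid. Let $\gamma,\gamma'$ be finite configurations with $\gamma'(x)\preceq\gamma(x)$ for all $x$. Assume that $H(\gamma'(x))>c_*$ whenever $\gamma'(x)\ne\gamma(x)$. Then $\gamma\rightsquigarrow\gamma'$.*

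*Proof* The proof has five steps.

**Step 1.** We reduce the proposition to a local statement.

Fix $\varepsilon\in(0,1)$ and put $A=\{x:\|\gamma'(x)-\gamma(x)\|\ge\varepsilon\}$. Choose a continuous function $\theta:K\to[0,1-\varepsilon]$ that vanishes off $A$ and equals $1-\varepsilon$ where $\|\gamma'-\gamma\|\ge2\varepsilon$. Let $g$ be labelled and close to $\gamma$, and let $e'$ be a basis vector unused by $g,\gamma,\gamma'$. For $s\in[0,1]$, define
$$w(x,s)=g(x)+s\theta(x)\big(\gamma'(x)-\gamma(x)\big)+t(x,s)e',$$
where $t(x,s)\ge0$ is determined by
$$H(w(x,s))=H(g(x))+s\theta(x)\big(H(\gamma'(x))-H(\gamma(x))\big).$$

To see that $t$ exists, consider for $x\in A$ the convex function
$$\nu\mapsto H\big(g+\nu(\gamma'-\gamma)\big)-H(g)-\nu\big(H(\gamma')-H(\gamma)\big).$$
It vanishes at $0$. By strict convexity and compactness, it is negative at $1-\varepsilon$ if $g$ is close enough to $\gamma$. So it is nonpositive on $[0,1-\varepsilon]$, as required. The function $t$ is continuous because $R$ is. We may also assume that $H>c_*$ on $w(A\times[0,1])$.

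The configuration $w(\cdot,1)$ is labelled. By (P2), it is as close to $\gamma'$ as we wish if $\varepsilon$ is small and $g$ is close to $\gamma$. It remains to prove $g\Rightarrow w(\cdot,1)$.

For a continuous function $s:K\to[0,1]$, put $g_s(x)=w(x,s(x))$. Then $g_{s'}\preceq g_s$ when $s'\ge s$. We shall prove the following.

*Claim.* Each $w_0\in w(A\times[0,1])$ has a neighborhood $U$ such that $g_s\Rightarrow g_{s'}$ whenever $s\le s'$ and both configurations lie in $U$ wherever they differ.

Assume the claim. Take a partition of unity $\omega_1,\dots,\omega_m$ on $K$ with small supports, and take $n$ large. Increase $s$ from $0$ to $1$ by adding $\omega_1/n,\dots,\omega_m/n$ in turn, $n$ times. By the Lebesgue number lemma, the claim applies to each addition. This gives $g\Rightarrow w(\cdot,1)$.

**Step 2.** We choose a direction $d$ and a chart.

Write $w_0=(u_0,\zeta^0)$ and $c_0=H(w_0)$. The labels give $\zeta^0\ne0$, so $D(u_0,c_0)$ is nonempty. It is not an ellipsoid. Apply Lemma 2.3 to $R=R(\cdot,c_0)$ to obtain a compact segment in this section.

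Choose a finite set $I$ of basis vectors containing $e'$ and those used by $\gamma,\gamma'$. Take $I$ so large that the part $\zeta^1$ of $\zeta^0$ outside $I$ satisfies $|\zeta^1|^2<R$ on the segment. Choose a basis vector $f\notin I$ with $\zeta_f\circ g>0$ on $K$. Put $l=\zeta_f(w_0)>0$ and
$$\Sigma=\Big\{w:H(w)\le\max_KH\circ g,\ \ \zeta_f(w)\ge\min_K\zeta_f\circ g\Big\}.$$
On $\Sigma$, the gradient of $H$ is bounded and $\partial_fH$ has a positive lower bound. We can therefore choose a subsegment $[u_1,u_2]$ satisfying (2.1) and so short that
$$d=f+\frac{u_1-u_2}{l}\quad\text{satisfies }\ \partial_dH>0\text{ on }\Sigma,\qquad R(u_2)-R(u_1)+l^2>0. \tag{3.1}$$

Choose $t_1$ such that $w_1=(u_1,\zeta^1+t_1e')$ satisfies $H(w_1)=c_0$. The flip along $w_1-w_0$ sends $w_0$ to $w_1$ and preserves $\Sigma$. (If $w_1=w_0$, use the identity.) By Lemma 2.7, we may apply this flip before and after any other operation. So it suffices to prove the following statement.

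$(*)$ The point $w_1$ has a neighborhood $U$ with this property: if $g_1\preceq g_0$ are labelled configurations in $\Sigma$, their difference is finite, and both lie in $U$ wherever they differ, then $g_0\Rightarrow g_1$.

The mapping
$$\Xi(w)=(w+\mathbb Rd,\ H(w))$$
is a homeomorphism from $\{\partial_dH>0\}$ onto an open subset of $(Z/\mathbb Rd)\times\mathbb R$. Since $d$ is annihilated by $F-p$, the relation $w'\preceq w$ means that $\Xi(w)-\Xi(w')$ belongs to the convex cone
$$\mathcal C=\{(a,b):\langle q,a\rangle\le b\ \text{for all }q\in F-p\}.$$

**Step 3.** We construct an unstable flow from flips.

Let $e\ne f$ be a basis vector. Call $w$ a *vertex* if $\zeta_e(w)=0$, $\partial_dH(w)>0$ and the $\ell_2$-component of $w$ is nonzero. Write the points of its level curve as $w+td+\eta e$. The curve is symmetric under $\eta\mapsto-\eta$. Near $w$ it is the graph of an even $C^1$ function $t(\eta)$. By (2.2), $t'(\eta)/\eta$ extends to a continuous function of $(w,\eta)$.

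Fix $\beta>0$. The flip along $d+\beta e$ sends $(t,\eta)$ to $(t-\ell,\eta-\beta\ell)$, where $\ell=\ell(\eta)>0$. A chord of a strictly convex curve is transversal at both ends. Hence $\ell$ is $C^1$ near $\eta=0$, and $\ell$ and $\ell'$ depend continuously on $w$ and $\beta$.

The flip along $d+(\beta-\tau)e$ increases $\eta-\beta t$ by $\tau\ell+o(\tau)$. The flip along $d+\beta e$ preserves this quantity and brings the point back near its starting position. Their composition therefore acts by
$$\eta\mapsto\eta+\tau Y(\eta)+o(\tau),\qquad Y(\eta)=\frac{\ell(\eta)}{1-\beta t'(\eta)} .$$
Now apply the mirror images of these two flips, along $d-(\beta-\tau)e$ and $d-\beta e$. The product $A_\tau$ of all four flips acts by
$$\eta\mapsto\eta+\tau\Lambda(w,\eta)\eta+o(\tau),\qquad\Lambda(w,\eta)=\frac{Y(\eta)-Y(-\eta)}{\eta}. \tag{3.2}$$
The function $\Lambda$ extends continuously to $\eta=0$. The remainder is locally uniform, and $\tau$ may have either sign. By symmetry, these quantities depend on the vertex $w=(u,\zeta)$ only through $u$, $\zeta_f$ and $|\zeta|$. In particular, they do not depend on the choice of $e$.

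At $w=w_1$, with $e$ chosen so that $\zeta_e(w_1)=0$, the level curve has the equation
$$\eta^2=\Gamma(t):=R\big(u_1+t(u_1-u_2)/l\big)-R(u_1)-2lt-t^2.$$
By (3.1), $\Gamma'(0)<0$ and $\Gamma(-l)>0$. Take $\beta=\sqrt{\Gamma(-l)}/l$, so that $\ell(0)=l$. We have $t'(\eta)=2\eta/\Gamma'(t)$. Differentiating $\Gamma(t-\ell)=(\eta-\beta\ell)^2$ at $\eta=0$ gives $\ell'(0)=2\beta l/(\Gamma'(-l)+2\beta^2l)$. Thus
$$\Lambda(w_1,0)=4\beta l\left(\frac1{\Gamma'(-l)+2\Gamma(-l)/l}+\frac1{\Gamma'(0)}\right).$$
This vanishes only if
$$2\big(\Gamma(0)-\Gamma(-l)\big)=l\big(\Gamma'(0)+\Gamma'(-l)\big).$$
Polynomials of degree at most two satisfy this identity, so (2.1) shows that $\Gamma$ does not. Hence $\Lambda(w_1,0)\ne0$. Reversing the sign of $\tau$ if necessary, we may assume that it is positive.

By continuity, there are $r>0$, $\vartheta\in(0,\pi/4)$ and $0<y_1<y_2$ such that the following hold.

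- The ball of radius $5r$ about $\Xi(w_1)$ lies in the range of $\Xi$.
- For all vertices whose images lie in this ball, $\Lambda$ and $\partial_dH$ have uniform positive lower bounds on the arc $0\le\varphi\le2\vartheta$.
- On these arcs $\partial_eH\le y_2$, and $\partial_eH\ge y_1$ at $\varphi=\vartheta$.

**Step 4.** We move a selected set of points by a small amount.

Fix $(a,b)\in\mathcal C$ with $a\in X\oplus c_{00}$. Adding $d$ if necessary, we may assume that $a\ne0$. Let $h$ be a labelled configuration on which $\partial_dH\ge m>0$ and $H\le C_0$. Let $K_0,K_1$ be disjoint closed sets such that $\Xi(h(x))$ is within $4r$ of $\Xi(w_1)$ for $x\notin K_0$.

We show that, for small $\tau>0$, there is a labelled configuration $h'$ with $h\Rightarrow h'$ and
$$\Xi(h'(x))=\Xi(h(x))-\tau y(x)(a,b)+o(\tau). \tag{3.3}$$
Here $y:K\to[0,y_2]$ is continuous, $y=0$ on $K_0$, and $y\ge y_1$ on $K_1$. The remainder and the required smallness of $\tau$ are uniform in $h,K_0,K_1$ for fixed $a,b,m,C_0$.

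Choose a label $e\ne f$ for $(K_0,K_1)$ that is unused by $a$. Take it so small that $\zeta_e\circ h\le\tau^2$ and every $h(x)$, $x\notin K_0$, lies on one of the arcs of Step 3, with angle less than $\vartheta$.

Apply $(C_\vartheta A_{t_0/n})^n$ to $h$. By (3.2), this is an Euler scheme on $[0,t_0]$ for the equation $\dot\eta=\Lambda\eta$, stopped at the angle $\vartheta$. Its solutions are unique. If $\eta(0)=0$, this follows from Gronwall's inequality. Otherwise it follows by separation of variables, since $\Lambda>0$ on the arc. By the Arzelà-Ascoli theorem, the scheme converges uniformly on $K$ as $n\to\infty$.

The label has a positive minimum on $K_1$. So for large $t_0$, the limit $\tilde h$ has angle $\vartheta$ on $K_1$, angle $0$ on $K_0$, and angle in $[0,\vartheta]$ elsewhere. Lemma 2.7 gives $h\Rightarrow\tilde h$. Put $y(x)=\partial_eH(\tilde h(x))$.

Next apply the move with $L\xi=\xi_1a+\xi_2e$ and
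$$B(s,y)=\tau(y,\ b-s)+N_{\mathbb R\times[0,\infty)}(s,y),$$
where the last term is a normal cone. This operator is maximal monotone. It is admissible because $\langle q,a\rangle\le b$ on $F-p$.

Let $w=\tilde h(x)$, let $w'$ be its image, and put $s'=\partial_aH(w')$ and $y'=\partial_eH(w')\ge0$. Then
$$w'-w=-\tau y'a-\big(\tau(b-s')-\nu\big)e,\qquad \nu\ge0,\quad \nu y'=0.$$
If $\nu>0$, then $\zeta_e(w')=0$, and $\zeta_e(w)\ge0$ forces $\nu=O(\tau)$. Thus $w'-w=O(\tau)$ in all cases. By (P1), $y'=y(x)+o(1)$ and
$$H(w')-H(w)=\langle\nabla H(w'),w'-w\rangle+o(\tau)=-\tau y'b+o(\tau).$$

For small $\tau$, we still have $\partial_dH>0$. Apply $C_0$. This erases the coordinate $e$, preserves $H$, and otherwise changes points only along $d$. The resulting configuration $h'$ satisfies (3.3).

**Step 5.** We prove $(*)$.

Let $U$ be the inverse image under $\Xi$ of the open ball of radius $r$ about $\Xi(w_1)$. Put $\Delta=\Xi g_0-\Xi g_1$. This function takes values in $\mathcal C$, and $\|\Delta\|<2r$. It is a uniform limit of finite sums
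$$\sum_i\omega_i(x)\Delta(x_i),$$
where the $\omega_i$ are continuous and nonnegative, $\sum_i\omega_i\le1$, and $\omega_i=0$ wherever $\Delta=0$. If we subtract the terms from $\Xi g_0$ one at a time, all moving points stay within $3r$ of $\Xi(w_1)$. So it suffices to realize a single displacement $-\omega(x)(a,b)$ along such a route.

Fix $\delta>0$ and take $\tau\le\delta/y_2$. Apply Step 4 repeatedly. If $\omega^0$ denotes the sum of the functions $\tau y$ used so far, choose
$$K_0=\{\omega-\omega^0\le\delta\},\qquad K_1=\{\omega-\omega^0\ge2\delta\}.$$
Then $\omega^0\le\omega$ at every stage. After at most $\lceil\max\omega/(\tau y_1)\rceil$ repetitions, $\omega-\omega^0\le2\delta$ everywhere.

The remainders in (3.3) add up to $o(1)$. Hence, for small $\tau$, all configurations stay near the compact set of planned positions. By induction, the hypotheses of Step 4 hold throughout with the same $m$ and $C_0$. Letting first $\tau$ and then $\delta$ tend to zero realizes the displacement. This proves $(*)$ and the proposition. $\square$

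**Theorem 3.2** *Let $E$ be a uniformly convex and uniformly smooth real Banach space. Let $F\subset E$ be a nonempty bounded closed convex set whose closed affine hull has infinite codimension. If no section associated with $F$ is an ellipsoid, then $\mathcal R(F)=\mathcal Q(F)$.*

*Proof* Let $T\in\mathcal Q(F)$. Apply Proposition 3.1 with $c_*=-1$, $\gamma=J|_K$ and $\gamma'=JT|_K$. Then apply Lemma 2.9. $\square$

**Theorem 3.3** *Let $E$ be an infinite-dimensional, uniformly convex and uniformly smooth real Banach space, and let $p\in E$. A mapping $T:E\to E$ belongs to $\mathcal R(\{p\})$ if and only if it is continuous and*
$$\phi(p,Tx)\le\phi(p,x)\qquad\text{for all }x\in E, \tag{3.4}$$
$$\phi(Tx,Ty)\le\phi(x,y)\qquad\text{for all }x,y\in\Omega_p. \tag{3.5}$$

*Proof* Here $F=\{p\}$, $N=X$, and $w'\preceq w$ means $H(w')\le H(w)$. Proposition 3.1 lets us move points outside the core freely. The difficulty is to contract the core while keeping those points at their original levels.

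**Step 1.** We prove necessity.

By (1.1), a resolvent with zero $p$ satisfies (3.4) and maps $\Omega_p$ into itself. Let it send $x,y\in\Omega_p$ to $x',y'$. Monotonicity and Lemma 2.4(1) give
$$|Jx'-Jy'|_p^2\le(Jx'-Jy'\,|\,Jx-Jy).$$
This implies (3.5). Continuity and both inequalities pass to products and to uniform limits on compact sets.

**Step 2.** We set up the converse.

Let $T$ satisfy the stated conditions. If $r_p=0$, then Lemma 2.4(2) and Theorem 3.2 apply. Suppose that $r_p>0$, and fix a compact set $K\subset E\setminus\{p\}$.

If $r_p<\infty$, put $c_*=r_p/2$. Proposition 3.1 applies with this value, by Lemma 2.4(2). If $r_p=\infty$, take any $c_*>\max_KH\circ J$. In that case all the cutoff functions below vanish, and Proposition 3.1 is not needed.

Translate $Z$ so that $Jp$ becomes the origin, and identify $x\in K$ with $Jx-Jp$. Let $G:X\to X$ be the mapping corresponding to $T$.

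If $H(z,\zeta)<c_*$ and $\zeta\in c_{00}$, then Lemma 2.5 and the parallelogram law give
$$H(z,\zeta)=\lim_\alpha\tfrac12\big(H(z+\iota_\alpha\zeta)+H(z-\iota_\alpha\zeta)\big)=\tfrac12|z|_p^2+\tfrac12\lim_\alpha|\iota_\alpha\zeta|_p^2 .$$
By symmetry, the last limit is $\kappa|\zeta|^2$ for a constant $\kappa>0$. Extend the Hilbert norm to $Z$ by $|(z,\zeta)|_p^2=|z|_p^2+\kappa|\zeta|^2$. Then $\mathbb B=\{H\le c_*\}$ is the closed ball of radius $\rho=\sqrt{2c_*}$, and $H=\frac12|\cdot|_p^2$ on $\mathbb B$. By (2.4), every move is nonexpansive on $\mathbb B$. Also, $G0=0$ and $G$ is nonexpansive on $\mathbb B\cap X$.

Fix $\varepsilon\in(0,1)$. Let $\hat x$ be the radial retraction of $x$ onto $\mathbb B$. Choose a finite-dimensional subspace $V\subset X$ within distance $\varepsilon$ of all points $\hat x$ and $G\hat x$, $x\in K$. Let $\pi_V$ be the orthogonal projection onto $V$, and put
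$$\bar x=(1-\varepsilon)\pi_V\hat x,\qquad G_V=\pi_VG,\qquad V_0=\{z\in V:|z|_p\le(1-\varepsilon)\rho\}.$$

**Step 3.** We construct small contracting moves that fix points with a large auxiliary coordinate.

Let $U$ be a linear isometry from $V$ onto a subspace of $X$ orthogonal to $V$. For $z\in V_0$, put
$$\Phi_\theta z=\exp(-\varepsilon\theta)\left(\frac{z+G_Vz}2+\cos\theta\,\frac{z-G_Vz}2+\sin\theta\,U\frac{z-G_Vz}2\right). \tag{3.6}$$
Then $\Phi_0z=z$, $\Phi_\theta0=0$, and $|\Phi_{\pi-\varepsilon}\bar x-G\hat x|_p=O(\varepsilon)$, with a constant depending only on $\rho$. Write $\Delta$ for the difference of values at two points of $V_0$. A direct calculation gives
$$|\Delta\Phi_\theta|_p^2=\exp(-2\varepsilon\theta)\Big(\cos^2\tfrac\theta2\,|\Delta z|_p^2+\sin^2\tfrac\theta2\,|\Delta G_V|_p^2\Big). \tag{3.7}$$

Let $e_0,e_1,\dots$ be distinct basis vectors. Put $\tau=(\pi-\varepsilon)/n$ and, for $0\le j<n$,
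$$a_j(z)=\Phi_{j\tau}z,\qquad b_j(z)=\Phi_{(j+1)\tau}z+C\tau|z|_p\,e_{j+1},$$
$$W_j=\Big\{w:H(w)\le\max_KH,\ \ \zeta_{e_{j+1}}(w)\ge\varepsilon\rho/\sqrt\kappa\Big\}.$$
On $W_j$, the gradient of $H$ is bounded and $\partial_{e_{j+1}}H$ has a positive lower bound independent of $j$. The $X$-component of $a_j(z)-b_j(z)$ is $O(\tau)|z|_p$. We can therefore fix $C$, independently of $n$, such that
$$\langle\nabla H(w),a_j(z)-b_j(z)\rangle\le0\qquad(w\in W_j,\ z\in V_0). \tag{3.8}$$

By (3.7), there is $c>0$, independent of $n$ and $j$, with
$$|\Delta a_j|_p^2-|\Delta b_j|_p^2-|\Delta a_j-\Delta b_j|_p^2\ge\big(c\tau-O(\tau^2)\big)|\Delta z|_p^2 .$$
For large $n$, this gives $(\Delta b_j\,|\,\Delta a_j-\Delta b_j)\ge0$. Comparing with $z=0$, we obtain $b_j(z)\in\mathbb B$ and $(b_j(z)\,|\,a_j(z)-b_j(z))\ge0$.

Let $L$ parametrize $V\oplus UV\oplus\mathbb Re_{j+1}$. These inequalities and (3.8) show that the pairs
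$$\big(L^*\nabla H(b_j(z)),\ L^{-1}(a_j(z)-b_j(z))\big),\ z\in V_0,\qquad\big(L^*\nabla H(w),\ 0\big),\ w\in W_j,$$
form a monotone set containing $(0,0)$. Extend it by Lemma 2.2. The resulting move $S_j$ sends $a_j(z)$ to $b_j(z)$, fixes $W_j$ pointwise, and displaces every point of $Z$ by $O(\tau)$.

Fix $n$ so large that, in addition, all the $O(\tau)$ displacements above are at most $\varepsilon$.

**Step 4.** We combine these moves with Proposition 3.1.

For $\delta>0$ and $0\le j\le n$, choose a continuous function $\chi_j:K\to[0,1]$ such that
$$\chi_j(x)=0\ \text{ if }H(x)\le c_*+(j+1)\delta,\qquad\chi_j(x)=1\ \text{ if }H(x)\ge c_*+(j+2)\delta.$$
Starting with $\gamma_0(x)=x$, we construct configurations $\gamma_j$ in $X\oplus\mathbb Re_j$ such that
$$H(\gamma_j(x))\le H(x),\quad\text{with equality if }\chi_j(x)>0. \tag{3.9}$$
For $j<n$, we pass from $\gamma_j$ to $\gamma_{j+1}$ in three operations.

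(a) Replace $\gamma_j(x)$ by $(1-\chi_j(x))\gamma_j(x)+\chi_j(x)\Phi_{j\tau}\bar x+te_{j+1}$, where $t\ge0$ keeps $H$ unchanged.

(b) Delete the coordinate $e_j$.

(c) Apply $S_j$.

In (a), the number $t$ exists by convexity and (3.9), and it depends continuously on $x$. Only points at levels above $c_*$ are changed, so Proposition 3.1 applies. Operations (b) and (c) are moves. Hence $\gamma_j\rightsquigarrow\gamma_{j+1}$.

Suppose that $\chi_j(x)=1$. The point produced by (a) lies outside $\mathbb B$, while $|\Phi_{j\tau}\bar x|_p\le(1-\varepsilon)\rho$. It therefore belongs to $W_j$, and (b) and (c) leave it fixed. Since $\chi_{j+1}(x)>0$ implies $\chi_j(x)=1$, property (3.9) is preserved.

Finally, perform (a) for $j=n$ with $Gx$ in place of $\Phi_{n\tau}\bar x$. This is possible by (3.4). Then delete the auxiliary coordinates. If $z_j$ denotes the $X$-component of $\gamma_j$, we obtain
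$$\gamma_0\rightsquigarrow(1-\chi_n)z_n+\chi_nG. \tag{3.10}$$

**Step 5.** We estimate the error.

Put $\mathcal E_j(x)=|z_j(x)-\Phi_{j\tau}\bar x|_p$. In what follows, $o(1)$ refers to $\delta\to0$ with $n$ fixed, and it is uniform on $K$.

If $\chi_j(x)>0$, the displacement bounds give
$$\mathcal E_{j+1}(x)\le(1-\chi_j(x))\mathcal E_j(x)+2\varepsilon.$$
If $\chi_j(x)=0$, then $S_j$ is applied to $z_j(x)$, which lies within $o(1)$ of $\mathbb B$. The move $S_j$ is nonexpansive on $\mathbb B$ and uniformly continuous on bounded sets. Since it sends $a_j(\bar x)$ to $b_j(\bar x)$, we get
$$\mathcal E_{j+1}(x)\le\mathcal E_j(x)+o(1).$$

For fixed $x$, the sequence $\chi_j(x)$ consists of ones, then at most one intermediate value, then zeros. If $\chi_0(x)<1$, then $\mathcal E_0(x)\le O(\varepsilon)+o(1)$. It follows that $\mathcal E_n\le O(\varepsilon)+o(1)$ on all of $K$.

Where $\chi_n(x)<1$, we have $x-\hat x=o(1)$, and so $Gx-G\hat x=o(1)$ by compactness. The right side of (3.10) is therefore within $O(\varepsilon)+o(1)$ of $G$. Thus $\gamma_0\rightsquigarrow G|_K$, and Lemma 2.9 gives $T\in\mathcal R(\{p\})$. $\square$

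**Corollary 3.4** *Let $E$ be as in Theorem 3.3.*

(1) *$\mathcal R(\{p\})=\mathcal Q(\{p\})$ if and only if $J$ agrees with no bounded linear operator on a neighborhood of $p$.*

(2) *If $E$ is not a Hilbert space, then $\mathcal R(\{0\})$ consists of all continuous mappings with $\|Tx\|\le\|x\|$.*

(3) *Let $F$ be nonempty, bounded, closed and convex. If $E/\overline{\operatorname{span}}(F-F)$ is not isomorphic to a Hilbert space, then $\mathcal R(F)=\mathcal Q(F)$.*

*Proof* For every continuous function $\omega:E\to[0,1]$, convexity of $H$ shows that
$$T_\omega x=J^{-1}\big((1-\omega(x))Jx+\omega(x)Jp\big) \tag{3.11}$$
belongs to $\mathcal Q(\{p\})$. If $r_p>0$, a rapidly varying $\omega$ violates (3.5). Together with Theorem 3.3, this proves (1).

If $J$ is linear near $0$, it is linear everywhere by homogeneity, and $E$ is a Hilbert space. This proves (2).

If a section is an ellipsoid, its boundedness shows that the negative of the quadratic part of its polynomial is the square of an equivalent Hilbert norm on $N=(E/M)^*$. So (3) follows from Theorem 3.2. $\square$

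**Example 3.5** On $\ell_2$, put $\|x\|^2=|x|^2\big(1+\delta\psi(x_1/|x|)\big)$. Here $\psi$ is smooth and even, $\psi=0$ on $[-\frac12,\frac12]$, and $\psi(1)=1$. For small $\delta>0$, the Hessian of $\frac12\|\cdot\|^2$ is uniformly close to the identity off the origin. So the norm is uniformly convex and uniformly smooth, but it is not a Hilbert norm. We have $r_0=0$, while $0<r_p<\infty$ for every $p\ne0$ with $p_1=0$.

**Example 3.6** The condition on sections in Theorem 3.2 cannot be omitted, even if $E$ is not isomorphic to a Hilbert space. Let $E=\ell_4\oplus_2\ell_2$, and let $F$ be the unit ball of $\ell_4$. Write $Jx=(u,y)$ and $Jx'=(u',y')$, where $x'$ is the image of $x$ under a resolvent that fixes $F$. Taking the supremum over $F$ in (1.1) gives
$$2\|u-u'\|\le\|x\|^2-\|x'\|^2.$$
Combine this with monotonicity and sum over the factors of a product $S$. For unit vectors $x_1,x_2$, with $y(\cdot)$ denoting the $\ell_2$-component, we obtain
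$$|y(Sx_1)-y(Sx_2)|^2\le|y(x_1)-y(x_2)|^2+2\sum_{i=1}^2\big(1-\|Sx_i\|^2\big).$$
Every continuous norm-preserving mapping $G$ of $\ell_2$ gives a member $(v,y)\mapsto(v,Gy)$ of $\mathcal Q(F)$. By the last inequality, this member can belong to $\mathcal R(F)$ only if $G$ is nonexpansive on the unit sphere.

## 4 Applications

We first return to the mappings used in [6]. Let $C\subset E$ be nonempty, closed and convex, and let $A:C\to E^*$ be continuous and monotone. Let $f:C\times C\to\mathbb R$ be a monotone bifunction that vanishes on the diagonal, is upper hemicontinuous in its first variable, and is convex and lower semicontinuous in its second. For $r>0$ and $x\in E$, let $K_rx$ be the unique $z\in C$ such that
$$f(z,y)+\langle y-z,Az\rangle+\frac1r\langle y-z,Jz-Jx\rangle\ge0\qquad\text{for all }y\in C.$$
The fixed points of $K_r$ form the solution set $\operatorname{GEP}(f,A)$ of the generalized equilibrium problem, and the set $\{(K_rx,Jx-JK_rx):x\in E\}$ is monotone (see [6, 18]). When $f=0$, the problem is a variational inequality.

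**Theorem 4.1** *Theorems 3.2 and 3.3 remain true, under the same assumptions, if the products may also contain factors $K_r$ with $F\subset\operatorname{GEP}(f,A)$. They also remain true if the only factors allowed are those $K_r$ with $C=E$, $f=0$, and $A$ Lipschitz, monotone, zero on $F$ and of finite-dimensional range.*

*Proof* Each $K_r$ is the resolvent of a maximal monotone extension of the monotone set above, and this extension has every point of $F$ as a zero. So these factors do not enlarge $\mathcal R(F)$. The restricted factors are exactly the resolvents supplied by Lemma 2.6, through which all our approximations were obtained. $\square$

We can also determine where products of resolvents are stable under perturbation of the starting point.

**Corollary 4.2** *Let $E$ be as in Theorem 3.3. The family of all finite products of resolvents with the common zero $p$ is equicontinuous at $x$ if and only if $x\in\Omega_p\cup\{p\}$.*

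*Proof* Equicontinuity at $p$ follows from (3.4) and (P2). On $\Omega_p$, it follows from (3.5).

Let $x\notin\Omega_p\cup\{p\}$. There are points $x'$ arbitrarily close to $x$ with $\phi(p,x')>\phi(p,x)$. In (3.11), choose $\omega$ with $\omega(x')=1$ and $\omega=0$ on $\{z:\phi(p,z)\le\phi(p,x)\}$. By Theorem 3.3, $T_\omega\in\mathcal R(\{p\})$. Since $T_\omega x=x$ and $T_\omega x'=p$, equicontinuity fails at $x$. $\square$

**Remark 4.3** Theorem 3.3 gives $-I\in\mathcal R(\{0\})$. Hence products of resolvents satisfy no inequality
$$\phi(Sx,x)\le C\big(\phi(p,x)-\phi(p,Sx)\big)$$
with $C$ independent of the number of factors. Step 4 of the proof of [6, Theorem 3.1] applies (1.1) to a whole product. It should be applied to one factor at a time, which suffices for that proof.

**Remark 4.4** We assume uniform convexity, whereas [6] assumes only strict convexity and the Kadec-Klee property in addition to uniform smoothness. Our proof needs it to make the auxiliary space $Z$ smooth. The proof gives no bound on the number of factors. For sets $F$ with more than one point, Theorem 3.2 is a sufficient condition only, and we leave a full description of $\mathcal R(F)$ open.
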